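# Optimal Query Complexity of Online Active Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online active regression, the rows of a matrix $A\in\mathbb R^{n\times d}$ arrive one at a time, and a row's label can be requested only when the row arrives. The task is to find a $(1+\epsilon)$-approximate solution of the $\ell_p$ regression problem from few labels. We determine the query complexity up to a constant factor for every fixed $p\in[1,\infty)$. Let $L=\ln(2n\kappa)$, where $\kappa$ is the online condition number. We give algorithms making $O(dL/\epsilon^2)$ queries for $p=1$, $O(dL/\epsilon)$ queries for $1<p\le2$, and $O(d^{p/2}L/\epsilon^{p-1})$ queries for $p>2$, and we prove matching lower bounds when $L\gtrsim\log(d/\epsilon)$. This removes all extra logarithmic factors from the bounds of Chen, Li and Sun and of Woodruff and Yasuda. For $p>2$ it also makes the dependence on $L$ linear. The same method gives offline bounds with no logarithmic factors, which were known only for $p=2$.

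## 1 Introduction

Given data points $a_1,\dots,a_n\in\mathbb R^d$, forming the rows of $A$, and labels $b\in\mathbb R^n$, approximate $\ell_p$ regression asks for a vector $\tilde x$ with
$$\|A\tilde x-b\|_p^p\le(1+\epsilon)\min_x\|Ax-b\|_p^p.\tag{1}$$

In *active regression*, $A$ is known and the cost is the number of entries of $b$ that are read. Put
$$m_p=\begin{cases}d/\epsilon^2,&p=1,\\ d/\epsilon,&1<p\le 2,\\ d^{p/2}/\epsilon^{p-1},&p>2.\end{cases}$$
For $p=2$, Chen and Price [CP19] showed that the query complexity is $\Theta(m_2)$. For other $p$ it is known to lie between $\Omega(m_p)$ and $m_p$ times a polylogarithmic factor; see [CD21, PPP21] for $p=1$, [MMWY22] for $1<p<2$, and [WY23b] for $p>2$. These upper bounds sample by Lewis weights and prove uniform convergence of the sampled loss, which is where the logarithms arise. Reis and Rothvoss [RR26] recently obtained $\ell_1$ subspace embeddings with $O(d/\epsilon^2)$ rows, but applying their result to $[A\ b]$ requires all the labels.

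In the *online setting*, the decision about each row is made on its arrival and is final. Online row sampling was developed for $p=2$ in [CMP16] and for general $p$ in [WY23a]. Its cost depends on $L=\ln(2n\kappa)$, where $\kappa$ is the online condition number of $A$.

Chen, Li and Sun [CLS22] studied *online active regression* for $p\in[1,2]$. For $1<p\le2$, their main theorem attains (1) with probability $1-\delta$ using
$$O\Big(\frac d\epsilon\,\log^2 d\,\log^2\frac d{\epsilon\delta}\,\log\frac{n\kappa}\delta\,\log^2\frac1\delta\Big)$$
queries. For $p=1$ they use $O(d\epsilon^{-2}\log\frac{d}{\epsilon\delta}\log n\log\kappa)$ queries, and the weights of [WY23a] replace the last two factors by $L$. Woodruff and Yasuda [WY23b] treated $p>2$. Their bound contains the sum of the online Lewis weights, which is $O(dL)$, raised to the power $p/2$.

**Our Results.** For every fixed $p\ge1$, we attain (1) online with probability $1-\delta$ using
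$$O\big(m_p\,L\,\log(2/\delta)\big)$$
queries (Theorem 3.4). We also show that $\Omega(m_pL)$ queries are necessary (Theorem 5.1). For constant $\delta$ the comparison is as follows.

| | Previous online bound | Online, this paper | Offline, this paper |
|---|---|---|---|
| $p=1$ | $dL\epsilon^{-2}\log(d/\epsilon)$ | $\Theta(dL/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| $1<p\le2$ | $dL\epsilon^{-1}\operatorname{polylog}(d/\epsilon)$ | $\Theta(dL/\epsilon)$ | $\Theta(d/\epsilon)$ |
| $p>2$ | $(dL)^{p/2}\epsilon^{1-p}\cdot\operatorname{polylog}$ | $\Theta(d^{p/2}L/\epsilon^{p-1})$ | $\Theta(d^{p/2}/\epsilon^{p-1})$ |

In the last column, the new part is the upper bound for $p\ne2$. For $p>1$ the online algorithm uses $O(d)$ words of space per unit of query budget, as in [CLS22]. For $p=1$ the result concerns queries only: the algorithm stores $A$, and we do not claim that its output can be computed in polynomial time.

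## 2 Preliminaries

**Notation.** We fix $p\ge1$ and write $\bar p=\max\{p,2\}$. Constants $c,C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$. Let $\epsilon,\delta\in(0,1)$. The input $(A,b)$ is fixed before the algorithm starts. Let $f(x)=\|Ax-b\|_p^p$, let $x^*$ minimize $f$, and put
$$\mathrm{OPT}=f(x^*),\qquad \mathrm{ex}(x)=f(x)-\mathrm{OPT}.$$
For weights $u\in\mathbb R^n_{\ge0}$ we write $\|y\|_u=(\sum_ju_j|y_j|^p)^{1/p}$.

Let $A^{(t)}$ consist of the first $t$ rows of $A$, and let $\kappa=\|A\|_2\max_t\|(A^{(t)})^\dagger\|_2$. This is at most the condition number of [CLS22], where the maximum is over all row subsets.

Zero rows only add a constant to $f$, so our algorithms skip them. All optimization is over the row space of $A$. In analyzing the estimators we may therefore assume that $A$ has full column rank.

**Anchors.** We replace subspace embeddings by a weaker object: a weighted set of rows that controls each individual row of $A$.

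**Definition 2.1 (Anchor).** Let $u\in\mathbb R_{\ge0}^n$, $w\in\mathbb R_{>0}^n$ and $v_i=w_i^{-1/p}a_i$. The pair $(u,w)$ is an *anchor* if the following holds.

- For $p\ge2$:
$$|v_i^\top x|\le\|Ax\|_u\quad\text{for all } i\text{ and }x.\tag2$$
- For $1<p<2$: the matrix $M=\sum_ju_jw_jv_jv_j^\top$ satisfies $v_iv_i^\top\preceq M$ for all $i$, and $\sum_iw_iv_iv_i^\top\preceq9M$.
- For $p=1$: the matrix $M=\sum_ju_j^2a_ja_j^\top$ satisfies $v_iv_i^\top\preceq M$ for all $i$.

Inequality (2) holds in all three cases. For $p=1$ this follows from $x^\top Mx\le\|Ax\|_u^2$. For $1<p<2$, the number $\mu=\max_i|v_i^\top x|$ satisfies $\mu^2\le x^\top Mx\le\mu^{2-p}\|Ax\|_u^p$. In particular, $x\mapsto\|Ax\|_u$ is a norm.

**Definition 2.2 ($\beta$-sample).** Let $\beta\ge1$. A random triple $(u,w,s)$ is a *$\beta$-sample* if

1. $(u,w)$ is always an anchor, and $\mathbb Eu_i\le1$ for all $i$;
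2. given $(u,w)$, the $s_i$ are independent, with $s_i=1/q_i$ with probability $q_i=\min\{\beta w_i,1\}$ and $s_i=0$ otherwise.

Its *size* is the number of $i$ with $u_i+s_i>0$.

**Convexity of the loss.** For $p>1$ let $\psi(z)=|z|^{p-1}\operatorname{sign}z$. Let $\gamma(z,t)=|t|^p$ if $p\ge2$, and $\gamma(z,t)=t^2(|z|+|t|)^{p-2}$ if $p<2$, with $\gamma(0,0)=0$. The following standard facts are proved in Appendix A.

**Lemma 2.3.** Let $p>1$. For all real $z,t,h$ and all $x\in\mathbb R^d$:

(a) $(\psi(z+t)-\psi(z))\,t\ge c\,\gamma(z,t)$.

(b) If $p<2$, then $|ht|\le\gamma(z,t)+C\big(h^2|z|^{2-p}+|h|^{p/(p-1)}\big)$.

(c) $\|A(x-x^*)\|_p^p\le C_1\,\mathrm{ex}(x)^{p/\bar p}f(x)^{1-p/\bar p}$, for a constant $C_1\ge1$.

## 3 Algorithms and Main Results

A $\beta$-sample consists of two samples with different roles. The anchor $u$ is chosen adaptively, so it misses no direction and pays no coupon-collector factor. The sample $s$ is independent given the anchor. When the anchor is used as a regularizer, adding one row to $s$ barely changes the prediction on that row. A leave-one-out argument, as in the theory of algorithmic stability [BE02], then bounds the expected loss.

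All our online queries are made by the following procedure.

> **Algorithm 1: Sample$(\beta)$.** Set $X_0=0$. For each arriving row $a_t$:
> 1. Let $\tau_t=a_t^\top X_{t-1}^\dagger a_t$ if $a_t\in\operatorname{range}X_{t-1}$, and $\tau_t=\infty$ otherwise.
> 2. Let $\omega_t=\min\{\tau_t^{p/2},1\}$ and $\tilde a_t=\omega_t^{-1/p}a_t$. Draw $\xi_t\sim\mathrm{Bernoulli}(\omega_t)$ and set $u_t=\xi_t/\omega_t$.
> 3. If $p<2$, set $w_t=\omega_t$ and $X_t=X_{t-1}+(\xi_t-\omega_t/4)\,\tilde a_t\tilde a_t^\top$.
> 4. If $p\ge2$, set $w_t=(4d)^{p/2-1}\omega_t$ and $X_t=2^{-\xi_t/(2d)}X_{t-1}+\xi_t\tilde a_t\tilde a_t^\top$.
> 5. With fresh randomness, set $s_t=1/q_t$ with probability $q_t=\min\{\beta w_t,1\}$, and $s_t=0$ otherwise.
> 6. If $u_t+s_t>0$, query $b_t$ and store $(a_t,b_t,u_t,s_t)$.

The score $\tau_t^{p/2}$ is modelled on the online Lewis weights of [WY23a]. Step 3 is a one-sided form of the barrier method [BSS12], in its online version [CMP16]. Step 4 discounts old rows, somewhat like the ellipsoid updates of [MMO24]. This discounting is what avoids the factor $L^{p/2}$.

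**Theorem 3.1.** Algorithm 1 produces a $\beta$-sample whose size $Q$ satisfies
$$\mathbb E\exp\big(Q/(C\beta d^{\bar p/2}L)\big)\le2.$$

### 3.1 The case $p>1$

We improve the accuracy in rounds, centring the regularizer at the previous solution. The use of Lemma 2.3(c) to localize each round follows [MMWY22]. Let $C_0$ be the constant of Lemma 4.1 below. For $0\le k\le K=\lceil\log_2(3/\epsilon)\rceil$, put
$$\eta_k=2^{-k},\qquad\lambda_k=\frac{\eta_k^{1-p/\bar p}}{6C_1},\qquad\beta_k=C_0(\lambda_k\eta_k^{p-1})^{-\bar p/p}=\Theta(\eta_k^{1-\bar p}).$$

> **Algorithm 2: Online active regression for $p>1$.**
> 1. Run Sample$(\beta_k)$ for $k=0,\dots,K$, independently and in parallel, obtaining $(u^k,w^k,s^k)$.
> 2. Let $x_0$ minimize $\|Ax-b\|_{s^0}^p+\lambda_0\|Ax-b\|_{u^0}^p$.
> 3. For $k=1,\dots,K$, let $x_k$ minimize $\|Ax-b\|_{s^k}^p+\lambda_k\|A(x-x_{k-1})\|_{u^k}^p$.
> 4. Return $\tilde x=x_K$.

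**Theorem 3.2.** Algorithm 2 makes $O(m_pL)$ queries in expectation, and $\mathbb Ef(\tilde x)\le(1+\epsilon)\mathrm{OPT}$.

### 3.2 The case $p=1$

The $\ell_1$ loss has no curvature, so we obtain stability from a random linear perturbation [KV05]. Given an anchor, let
$$Z=\sum_jz_ju_ja_j,\tag3$$
where the $z_j$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. This product density has bounded support, and its Fisher information in a unit direction does not depend on the dimension. We borrow it from work on vector balancing [SV26, GFL26].

> **Algorithm 3: Online active regression for $p=1$.**
> 1. Run Sample$(16)$ and Sample$(3072/\epsilon^2)$ independently, and store $A$.
> 2. Using the first sample, let $x(\zeta)$ be the minimum-norm minimizer of $\|Ax-b\|_s+2\|Ax-b\|_u-\langle\zeta,x\rangle$. For each $i$, let $\hat b_i$ be the smallest median of $a_i^\top x(Z)$ over the randomness of $Z$.
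> 3. Let $g_i(x)=|a_i^\top x-b_i|-|a_i^\top x-\hat b_i|$ and $\lambda=\epsilon/6$. Using the second sample, return a minimizer $\tilde x$ of
> $$\|Ax-\hat b\|_1+\sum_is_ig_i(x)+2\lambda\|Ax-b\|_u.$$

**Theorem 3.3.** Algorithm 3 makes $O(m_1L)$ queries in expectation, and $\mathbb Ef(\tilde x)\le(1+\epsilon)\mathrm{OPT}$.

### 3.3 High success probability and the offline problem

**Theorem 3.4 (Main result).** For every fixed $p\ge1$ there is an online algorithm that, with probability at least $1-\delta$, returns $\tilde x$ satisfying (1) and makes at most
$$m=O\big(m_pL\log(2/\delta)\big)$$
queries. For $p>1$, on the same event it stores $O(md)$ words. In that case it spends $O(d^2\log(2/\epsilon)\log(2/\delta))$ arithmetic operations per row, and its output requires $O(\log(2/\epsilon)\log(2/\delta))$ weighted $\ell_p$ regressions on stored rows.

The algorithm needs neither $n$ nor $\kappa$, so the guarantee also applies to any fixed prefix of the stream. Its queries do not depend on the labels.

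If $A$ is known in advance, smaller anchors exist. We construct them in Appendix B and obtain the following.

**Theorem 3.5.** For every fixed $p\ge1$ there is an offline algorithm that attains (1) with probability at least $1-\delta$ and makes $O(m_p\log(2/\delta))$ queries in expectation.

## 4 Proofs of the Main Results

### 4.1 Proof of Theorem 3.1

**The anchor property.** By induction, $X_t$ is positive semidefinite with range $\operatorname{span}(a_1,\dots,a_t)$. Indeed, if $\omega_t=1$, then $\xi_t=1$ and a positive multiple of $a_ta_t^\top$ is added. If $\omega_t<1$, then $\tilde a_t^\top X_{t-1}^\dagger\tilde a_t=1$, so
$$\tilde a_t\tilde a_t^\top\preceq X_{t-1},\tag4$$
and hence $X_t\succeq X_{t-1}/2$. In particular $\omega_t>0$ and $\mathbb Eu_t=1$. Since $s$ does not affect $(u,w)$, condition 2 of Definition 2.2 holds.

Let $p<2$. Then $v_t=\tilde a_t$, and both definitions of $M$ give $M=\sum_j\xi_jv_jv_j^\top$. Thus $X_t\preceq M$ for all $t$. We have $v_tv_t^\top\preceq M$, by (4) if $\omega_t<1$ and because $\xi_t=1$ otherwise. Also $M-\frac14\sum_iw_iv_iv_i^\top=X_n\succeq0$. So $(u,w)$ is an anchor.

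Let $p\ge2$. If $\omega_t=1$, then $u_t=1$ and $w_t\ge1$, so (2) holds for row $t$. Otherwise write $X_{t-1}=\sum_{j<t,\,\xi_j=1}c_j\tilde a_j\tilde a_j^\top$. The $c_j$ are distinct nonnegative powers of $2^{-1/(2d)}$, so $c_j\le1$ and $\sum_jc_j\le4d$. By (4) and Hölder's inequality,
$$|\tilde a_t^\top x|^p\le(x^\top X_{t-1}x)^{p/2}\le(4d)^{p/2-1}\|Ax\|_u^p,$$
which is (2).

**The size.** We use a determinant potential, as in [CMP16]. Let $\sigma_{\min}=\|A\|_2/\kappa$. Let $P_t$ be the product of the nonzero eigenvalues of $X_t/\sigma_{\min}^2$, with $P_0=1$.

There are at most $d$ indices with $\tau_t=\infty$, and they depend only on $A$. At such an index, $a_t$ has distance at least $\sigma_{\min}$ from the span of the earlier rows. A Schur complement then gives $P_t\ge P_{t-1}/2$.

At every other index, $\tilde a_t^\top X_{t-1}^\dagger\tilde a_t=\max\{\tau_t,1\}$, and the matrix determinant lemma gives the following.

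- If $p<2$, the ratio $P_t/P_{t-1}$ is at least $7/4$ when $\xi_t=1$, and equals $1-\omega_t/4$ when $\xi_t=0$.
- If $p\ge2$, it is at least $\sqrt2$ when $\xi_t=1$, and equals $1$ when $\xi_t=0$.

Since $\frac47\omega+\frac{1-\omega}{1-\omega/4}\le1-\frac5{28}\omega$, in both cases the conditional expectation of $P_{t-1}/P_t$ given the past is at most $1-\omega_t/6$. With $T=\sum_t\omega_t$, it follows that
$$\mathbb E\big[e^{T/6}/P_n\big]\le(2e^{1/6})^d\le3^d.$$

Let $Y=\sum_ju_j\|a_j\|_2^p/\sigma_{\min}^p$. Then $Y\ge1$, because the first row is kept, and $\mathbb EY\le n\kappa^p$. Moreover
$$\|X_n\|_2\le\sum_j\xi_j\|\tilde a_j\|_2^2\le nY^{2/p}\sigma_{\min}^2,$$
so $P_n\le(nY)^{2d}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb Ee^{T/(24d)}\le\Big(\mathbb E\big(e^{T/6}/P_n\big)^{1/(2d)}\Big)^{1/2}\Big(\mathbb EP_n^{1/(2d)}\Big)^{1/2}\le(\sqrt3\,n^2\kappa^p)^{1/2}\le e^{pL}.$$
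A second use of Jensen's inequality gives $\mathbb Ee^{T/(48pdL)}\le2$.

Given the past, row $t$ is stored with probability at most $\Lambda\omega_t$, where $\Lambda=2\beta(4d)^{\bar p/2-1}$. For $0<h\le1/2$ we have $e^{2h}-1\le4h$, so $\mathbb Ee^{2hQ-4h\Lambda T}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{hQ}\le(\mathbb Ee^{4h\Lambda T})^{1/2}$. Taking $h=1/(192pdL\Lambda)$ completes the proof. ∎

### 4.2 Proof of Theorem 3.2

**Lemma 4.1 (Main lemma).** Let $p>1$. There is a constant $C_0\ge1$ with the following property. Let $\lambda,\eta\in(0,1]$, fix $y\in\mathbb R^n$, and let $(u,w,s)$ be a $\beta$-sample with $\beta\ge C_0(\lambda\eta^{p-1})^{-\bar p/p}$. Then the minimizer $\hat x$ of
$$F(x)=\|Ax-b\|_s^p+\lambda\|Ax-y\|_u^p$$
satisfies
$$\mathbb Ef(\hat x)\le(1+\eta)\big(\mathrm{OPT}+\lambda\|Ax^*-y\|_p^p\big).$$

*Proof.* By (2), $F$ is strictly convex and has a unique minimizer. Let $x^{(i)}$ be the minimizer after $s_i$ is replaced by $1/q_i$. We shall prove the deterministic inequality
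$$f(\hat x)\le(1+\eta)\sum_i|a_i^\top x^{(i)}-b_i|^p+\lambda\|A\hat x-y\|_u^p.\tag5$$
This suffices. Given the anchor, $x^{(i)}$ is independent of $s_i$, and $x^{(i)}=\hat x$ whenever $s_i\ne0$. Hence
$$\mathbb E|a_i^\top x^{(i)}-b_i|^p=\mathbb E\big[s_i|a_i^\top\hat x-b_i|^p\big].$$
So (5) gives $\mathbb Ef(\hat x)\le(1+\eta)\mathbb EF(\hat x)\le(1+\eta)\mathbb EF(x^*)$. The lemma follows from $\mathbb Es_i=1$ and $\mathbb Eu_i\le1$.

To prove (5), we need only consider rows with $s_i=0$. Fix such an $i$, and note that $q_i=\beta w_i$. Put $\Delta=x^{(i)}-\hat x$ and
$$t_j=v_j^\top\Delta,\qquad z_j=\frac{a_j^\top\hat x-y_j}{w_j^{1/p}},\qquad\rho=\frac{|a_i^\top x^{(i)}-b_i|}{w_i^{1/p}},\qquad\alpha=\frac1{\lambda\beta}.$$
Then $|a_i^\top\hat x-b_i|^p\le w_i(\rho+|t_i|)^p$. The optimality conditions are
$$\nabla F(\hat x)=0,\qquad\nabla F(x^{(i)})=-p\,q_i^{-1}\psi(a_i^\top x^{(i)}-b_i)\,a_i.$$
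Take the inner product of their difference with $\Delta$. The first term of $F$ contributes a nonnegative amount, by convexity. Applying Lemma 2.3(a) to the second term gives, for a constant $C_2$,
$$\sum_ju_jw_j\gamma(z_j,t_j)\le C_2\alpha\rho^{p-1}|t_i|.\tag6$$

*Case $p\ge2$.* The left side of (6) equals $\|A\Delta\|_u^p$, which is at least $|t_i|^p$ by (2). Since $\alpha\le\eta^{p-1}/C_0$, we get $|t_i|\le(C_2/C_0)^{1/(p-1)}\eta\rho$. For large $C_0$ this gives $(\rho+|t_i|)^p\le(1+\eta)\rho^p$, and (5) follows.

*Case $1<p<2$.* Let $c_{ij}=v_i^\top M^{-1}v_j$. The definition of an anchor gives
$$t_i=\sum_ju_jw_jc_{ij}t_j,\qquad|c_{ij}|\le1,\qquad\sum_ju_jw_jc_{ij}^2\le1,\qquad\sum_kw_kc_{kj}^2\le9.$$
For every $k$, define the local average $\bar z_k=(\sum_ju_jw_jc_{kj}^2|z_j|^p)^{1/p}$. These numbers do not depend on $i$, and
$$\sum_kw_k\bar z_k^p\le9\|A\hat x-y\|_u^p.\tag7$$

Let $h>0$. Apply Lemma 2.3(b) to each product $(hc_{ij})t_j$ with $z=z_j$, and sum with weights $u_jw_j$. Using (6), Jensen's inequality (as $2-p\le p$), and $|c_{ij}|^{p/(p-1)}\le c_{ij}^2$, we obtain
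$$h|t_i|\le C_2\alpha\rho^{p-1}|t_i|+C\big(h^2\bar z_i^{2-p}+h^{p/(p-1)}\big).$$
Divide by $h$ and let $h$ decrease to $2C_2\alpha\rho^{p-1}$. This gives
$$|t_i|\le C\big(\alpha\rho^{p-1}\bar z_i^{2-p}+\alpha^{1/(p-1)}\rho\big).$$

Put $\nu=(\lambda\eta^{p-1})^{1/p}\le1$. The assumption on $\beta$ says that $\alpha\le\eta^{p-1}\nu^{2-p}/C_0$. By the weighted AM–GM inequality,
$$|t_i|\le(C/C_0)(\eta\rho+\nu\bar z_i).$$
Convexity gives $(r+r')^p\le(1+\eta/3)r^p+4\eta^{1-p}r'^p$ for $r,r'\ge0$. Apply this with $r=(1+C\eta/C_0)\rho$ and $r'=C\nu\bar z_i/C_0$. Since $\eta^{1-p}\nu^p=\lambda$, for large $C_0$ we get
$$(\rho+|t_i|)^p\le(1+\eta)\rho^p+\tfrac\lambda9\bar z_i^p.$$
Multiplying by $w_i$, summing over $i$ and using (7) proves (5). ∎

*Proof of Theorem 3.2.* We show by induction that $\mathbb Ef(x_k)\le(1+3\eta_k)\mathrm{OPT}$. For $k=0$ this follows from Lemma 4.1 with $y=b$ and $\eta=1$. For $k\ge1$, Lemma 2.3(c), Hölder's inequality and the induction hypothesis give
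$$\mathbb E\|A(x_{k-1}-x^*)\|_p^p\le6C_1\eta_k^{p/\bar p}\,\mathrm{OPT}=\frac{\eta_k}{\lambda_k}\,\mathrm{OPT}.$$
The $k$-th sample is independent of $x_{k-1}$. So Lemma 4.1 with $y=Ax_{k-1}$ yields
$$\mathbb Ef(x_k)\le(1+\eta_k)^2\,\mathrm{OPT}\le(1+3\eta_k)\,\mathrm{OPT}.$$
Finally, $3\eta_K\le\epsilon$ and $\sum_k\beta_k=O(\epsilon^{1-\bar p})$, so Theorem 3.1 gives the query bound. ∎

### 4.3 Proof of Theorem 3.3

In this subsection $p=1$. We first record the properties of the perturbation (3).

**Lemma 4.2.** For a fixed anchor, $\mathbb EZ=0$ and $|\langle Z,x\rangle|\le\|Ax\|_u$ for all $x$. Moreover, $d_{\rm TV}(Z,Z+hv_i)\le2|h|$ for all $i$ and $h\in\mathbb R$.

*Proof.* The first two claims are immediate. For the third, let $c_j=u_ja_j^\top M^{-1}v_i$. Then $v_i=\sum_jc_ju_ja_j$ and $\|c\|_2^2=v_i^\top M^{-1}v_i\le1$. The density $\varphi$ of $z$ is continuously differentiable on $\mathbb R^n$. The variables $\tan(\pi z_j/2)$ are independent with mean $0$ and variance $1$, so
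$$\int|\langle\nabla\varphi,c\rangle|=\pi\,\mathbb E\Big|\sum_jc_j\tan(\pi z_j/2)\Big|\le\pi.$$
Hence $d_{\rm TV}(z,z+hc)\le\pi|h|/2$. A linear map cannot increase this distance. ∎

By (2), $|\langle Z+hv_i,x\rangle|\le(1+|h|)\|Ax\|_u$. Thus, for $|h|<1$, all the perturbed optima below are attained. The next two proofs compare a change of the objective with a shift of the perturbation, a device from non-convex online learning [AGH19, SN20].

**Lemma 4.3.** $\mathbb E\|\hat b-b\|_1\le16\,\mathrm{OPT}$.

*Proof.* Define $x^{(i)}(\zeta)$ like $x(\zeta)$, but with $s_i$ replaced by $1/q_i$. We claim that, for every outcome of the first sample,
$$\Pr_Z\{a_i^\top x^{(i)}(Z)\ge\hat b_i\}\ge\tfrac14,\qquad\Pr_Z\{a_i^\top x^{(i)}(Z)\le\hat b_i\}\ge\tfrac14.\tag8$$
If $s_i\ne0$, then $x^{(i)}(\cdot)=x(\cdot)$ and this is clear. Otherwise $q_i=16w_i$, and the added term is a $\frac1{16}$-Lipschitz function of $v_i^\top x$. Let $x=x(Z)$ and $x'=x^{(i)}(Z+v_i/8)$. Adding the inequalities that express their optimality gives
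$$\tfrac18v_i^\top(x-x')\le\tfrac1{16}|v_i^\top(x-x')|,$$
so $a_i^\top x'\ge a_i^\top x$. Thus $a_i^\top x^{(i)}(Z+v_i/8)\ge\hat b_i$ with probability at least $1/2$. By Lemma 4.2, removing the shift costs at most $1/4$. This proves the first part of (8), and the shift $-v_i/8$ proves the second.

By (8), $|\hat b_i-b_i|\le4\,\mathbb E_Z|a_i^\top x^{(i)}(Z)-b_i|$. The leave-one-out identity from Lemma 4.1 now gives
$$\mathbb E\|\hat b-b\|_1\le4\,\mathbb E\|Ax(Z)-b\|_s.$$
Compare $x(Z)$ with $x^*$ in the perturbed objective, and use $\langle Z,x-x^*\rangle\le\|Ax-b\|_u+\|Ax^*-b\|_u$. This gives
$$\|Ax(Z)-b\|_s\le\|Ax^*-b\|_s+3\|Ax^*-b\|_u.$$
The right side has expectation at most $4\,\mathrm{OPT}$. ∎

The second stage rests on a bound for a Rademacher process that does not depend on the dimension.

**Lemma 4.4.** Fix an anchor, $\lambda>0$ and $0<h<1$. Let $\phi_i:\mathbb R\to[-\rho_i,\rho_i]$ be monotone and $\lambda h$-Lipschitz, and let $\sigma_i$ be independent uniform signs. Then
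$$\mathbb E_\sigma\max_x\Big[\sum_i\sigma_i\phi_i(v_i^\top x)-2\lambda\|Ax-b\|_u\Big]\le\lambda\|Ax^*-b\|_u+4h\sum_i\rho_i.$$

*Proof.* By scaling and symmetry, assume that $\lambda=1$ and that each $\phi_i$ is nondecreasing. Define
$$\Phi_k(x)=\sum_{i\le k}\sigma_i\phi_i(v_i^\top x)-2\|Ax-b\|_u,\qquad H_k(\zeta)=\max_x\big[\Phi_k(x)+\langle\zeta,x-x^*\rangle\big].$$
Lemma 4.2 gives $H_0(Z)\le\|Ax^*-b\|_u$ and $\max_x\Phi_n(x)\le\mathbb E_ZH_n(Z)$. It remains to show that $\mathbb E[H_k(Z)-H_{k-1}(Z)]\le4h\rho_k$.

Fix $\sigma_1,\dots,\sigma_{k-1}$. Let $y(\zeta)$ be the lexicographically first maximizer in $H_{k-1}(\zeta)$, and let $\Gamma(\zeta)=\phi_k(v_k^\top y(\zeta))$. We claim that
$$H_k(Z)\le H_{k-1}(Z)+\sigma_k\Gamma(Z+\sigma_khv_k).\tag9$$
Put $\bar y=y(Z+\sigma_khv_k)$ and $\Psi(x)=\Phi_{k-1}(x)+\langle Z,x-x^*\rangle$. For any $x$, let $r=\sigma_kv_k^\top(x-\bar y)$.

- If $r\le0$, monotonicity gives $\sigma_k\phi_k(v_k^\top x)\le\sigma_k\phi_k(v_k^\top\bar y)$. Also $\Psi(x)\le H_{k-1}(Z)$.
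- If $r>0$, then $\sigma_k\phi_k(v_k^\top x)\le\sigma_k\phi_k(v_k^\top\bar y)+hr$. The optimality of $\bar y$ gives $\Psi(x)+hr\le\Psi(\bar y)\le H_{k-1}(Z)$.

This proves (9). Averaged over $\sigma_k$ and $Z$, the last term of (9) equals
$$\tfrac12\,\mathbb E_Z\big[\Gamma(Z+hv_k)-\Gamma(Z-hv_k)\big]\le\rho_k\,d_{\rm TV}(Z+hv_k,Z-hv_k)\le4h\rho_k.\qquad∎$$

*Proof of Theorem 3.3.* Let $(u,w,s)$ be the second sample, with $\beta=3072/\epsilon^2$. It is independent of $\hat b$. We have $f(x)=\|Ax-\hat b\|_1+\sum_ig_i(x)$, so the optimality of $\tilde x$ gives
$$f(\tilde x)\le\|Ax^*-\hat b\|_1+\sum_is_ig_i(x^*)+2\lambda\|Ax^*-b\|_u+\max_x\Big[\sum_i(1-s_i)g_i(x)-2\lambda\|Ax-b\|_u\Big].$$
The terms before the maximum have total expectation at most $(1+2\lambda)\mathrm{OPT}$.

Condition on $\hat b$ and the anchor, and let $s'$ be an independent copy of $s$. By Jensen's inequality and symmetry, replacing $1-s_i$ by $\sigma_i|s_i'-s_i|$ does not decrease the expected maximum. Now $|s_i'-s_i|\in\{0,1/(\beta w_i)\}$. Hence $|s_i'-s_i|\,g_i(x)$ is a monotone, $(2/\beta)$-Lipschitz function of $v_i^\top x$. Its absolute value is at most $\rho_i=|s_i'-s_i|\,|\hat b_i-b_i|$.

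Apply Lemma 4.4 with $h=2/(\lambda\beta)=\epsilon/256$. Lemma 4.3 gives $\mathbb E\sum_i\rho_i\le32\,\mathrm{OPT}$, so
$$\mathbb Ef(\tilde x)\le(1+3\lambda+128h)\,\mathrm{OPT}=(1+\epsilon)\,\mathrm{OPT}.$$
The query bound follows from Theorem 3.1. ∎

### 4.4 Proof of Theorem 3.4

We select among independent solutions by pairwise comparisons, as in median-of-means tournaments [LM20].

**Lemma 4.5.** Let $p\ge1$, and fix $x,x'$ with $\mathrm{ex}(x')>2\max\{\mathrm{ex}(x),\epsilon\,\mathrm{OPT}\}$. If $C_3$ is a large enough constant and $\beta=C_3m_p/d^{\bar p/2}$, then a $\beta$-sample satisfies $\|Ax-b\|_s<\|Ax'-b\|_s$ with probability at least $3/4$.

*Proof.* Scale so that $f(x')=1$. Put $\mu=\mathrm{ex}(x')$ and $\Delta=x'-x$, and let
$$D_i=|a_i^\top x'-b_i|^p-|a_i^\top x-b_i|^p.$$
Then $\mu\ge\epsilon/2$ and $\sum_iD_i\ge\mu/2$. Let $r_i$ be the larger of the two absolute residuals of row $i$. Then $|D_i|\le p\,r_i^{p-1}|a_i^\top\Delta|$ and $\sum_ir_i^p\le2$.

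Let $\chi=\bar p/(\bar p-1)\in(1,2]$. Independent centred variables satisfy $\mathbb E|\sum_iY_i|^\chi\le2\sum_i\mathbb E|Y_i|^\chi$ [vBE65]. Given the anchor, $\mathbb E|s_i-1|^\chi\le2(\beta w_i)^{1-\chi}$. Also $|a_i^\top\Delta|^p/w_i\le\|A\Delta\|_u^p$ by (2). Therefore
$$\mathbb E_s\Big|\sum_i(s_i-1)D_i\Big|^\chi\le C\Big(\frac{\|A\Delta\|_u^p}\beta\Big)^{\chi-1}\sum_ir_i^{(p-1)\chi}|a_i^\top\Delta|^{p-(p-1)\chi}.$$
The last exponent is nonnegative. Apply Hölder's inequality to the sum, and Jensen's inequality to the expectation over $u$. This bounds the full expectation by $C\beta^{1-\chi}\|A\Delta\|_p^\chi$. By Markov's inequality, the comparison fails with probability at most
$$C\beta^{1-\chi}\big(\|A\Delta\|_p/\mu\big)^\chi.$$

For $p>1$, Lemma 2.3(c) gives $\|A\Delta\|_p\le C\mu^{1/\bar p}$, so this is at most $C\beta^{-1/(\bar p-1)}/\mu$. For $p=1$ we have $\|A\Delta\|_1\le2$, so it is at most $C/(\beta\mu^2)$. Both bounds are at most $1/4$ for large $C_3$. ∎

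*Proof of Theorem 3.4.* Run $R=\Theta(\log(2/\delta))$ independent copies of Algorithm 2 or 3 with accuracy $\epsilon/2$. In parallel, draw $R$ further independent samples as in Lemma 4.5. By Markov's inequality, some candidate $x^\circ$ has $\mathrm{ex}(x^\circ)\le\epsilon\,\mathrm{OPT}$, except with probability $2^{-R}$.

In each pair of candidates, the winner is the one with smaller loss on more of the further samples, with ties broken arbitrarily. By Lemma 4.5 and Hoeffding's inequality, except with probability $R^2e^{-R/8}$,
$$x'\text{ beats }x\quad\Longrightarrow\quad\mathrm{ex}(x')\le2\max\{\mathrm{ex}(x),\epsilon\,\mathrm{OPT}\}.$$
Return a candidate $\tilde x$ with the most wins. It equals $x^\circ$, beats $x^\circ$, or beats a candidate that beats $x^\circ$, since otherwise $x^\circ$ would have more wins. Thus $\mathrm{ex}(\tilde x)\le4\epsilon\,\mathrm{OPT}$, and we rescale $\epsilon$.

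Let $Q'$ be the number of queries made by one copy and one further sample. Theorem 3.1 and convexity of the exponential give $\mathbb Ee^{Q'/B}\le2$ for some $B=O(m_pL)$. By independence, the total exceeds $2RB$ with probability at most $(2/e)^R$.

Finally, each instance of Algorithm 1 can maintain an orthonormal basis of the current row space, and the inverse of $X_t$ in that basis, with $O(d^2)$ space and $O(d^2)$ operations per row. There are $O(R\log(2/\epsilon))$ instances. This gives the claims about time and space for $p>1$. ∎

## 5 Optimality of the Query Complexity

**Theorem 5.1.** For every $p\ge1$ there are constants $\epsilon_0,C>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $L\ge C\log(d/\epsilon)$. Suppose that an online algorithm attains (1) with probability at least $2/3$ on every input with $\ln(2n\kappa)\le L$. Then it makes $\Omega(m_pL)$ queries in expectation on some such input. This holds even if it knows $n$ and $L$, has unlimited memory, and adapts to the labels it has seen.

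The condition on $L$ is mild, since $n\ge m_p$ already forces $\ln(2n\kappa)\ge\ln(d/\epsilon)$. The proof repeats offline hard instances of the kind used in [CD21, MMWY22, WY23b] at geometrically increasing scales, as [CMP16] did for spectral approximation.

*Proof.* The stream has $K$ phases. Let $A_k$ be the input in which all rows and labels after phase $k$ are replaced by zeros. The algorithm behaves identically on $A_k$ and $A_K$ until the end of phase $k$. So it suffices to show that it makes $\Omega(m_p)$ expected queries in phase $k$ of $A_k$.

In both constructions below, $n=O(Km_p)$ and $\kappa\le10^K\sqrt n$. We can therefore take $K=\Theta(L)$.

*Case $1\le p\le2$.* Let $\alpha=200\epsilon$ if $p=1$, and $\alpha=\sqrt{800\epsilon}$ otherwise. Assume $\alpha\le1/2$, and let $N=\lceil1200/\alpha^2\rceil$. Draw independent uniform signs $\theta_{kj}$. For each $j\le d$, phase $k$ contains $N$ copies of the row $10^{k/p}e_j$. Their labels are $10^{k/p}$ times independent signs of mean $\alpha\theta_{kj}$.

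On $A_k$, the loss is proportional to $\sum_j\phi_{\mu_j}(x_j)$, where
$$\phi_\mu(t)=\tfrac{1+\mu}2|t-1|^p+\tfrac{1-\mu}2|t+1|^p$$
and $\mu_j$ is the weighted average of the signs of the labels in coordinate $j$. Phase $k$ carries at least $0.9$ of the weight. Given $\theta$, the variable $\theta_{kj}\mu_j$ thus has mean at least $0.8\alpha$ and variance at most $1/N$. By Chebyshev's inequality, $\theta_{kj}\mu_j\ge\alpha/2$ with probability at least $0.99$.

Since $\phi_\mu(0)=1$ and $\phi_\mu'(0)=-p\mu$, convexity gives $\phi_\mu(t)\ge1$ when $t\mu\le0$. On the other hand,
$$\min\phi_\mu\le\phi_\mu(\mu)\le(1-\mu^2)^{p/2}\le1-\mu^2/2,$$
and $\min\phi_\mu=1-|\mu|$ for $p=1$. So a coordinate with $\theta_{kj}\mu_j\ge\alpha/2$ and $\theta_{kj}\tilde x_j\le0$ has excess loss at least $100\epsilon$. In this normalization, (1) allows a total excess of at most $\epsilon d$. It follows that
$$\frac1d\sum_j\Pr\{\theta_{kj}\tilde x_j\le0\}\le\tfrac13+0.01+0.01<0.36.$$

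Let $P_j^\pm$ be the joint law of the algorithm's coins, its transcript, and the other signs $\theta$, conditioned on $\theta_{kj}=\pm1$. By the last inequality, the average of $d_{\rm TV}(P_j^+,P_j^-)$ over $j$ is at least $0.28$.

Let $Q_{kj}$ count the queries to copies of $e_j$ in phase $k$. Each such query contributes $\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2$ to the relative entropy in either direction, and other queries contribute nothing. The chain rule and Pinsker's inequality, averaged over the two directions, give
$$d_{\rm TV}(P_j^+,P_j^-)^2\le2\alpha^2\,\mathbb EQ_{kj}.$$
Hence $\sum_j\mathbb EQ_{kj}=\Omega(d/\alpha^2)=\Omega(m_p)$. After summing over $k$, some outcome of the labels attains the average.

*Case $p>2$.* There are $D=\Theta(d^{p/2})$ unit vectors $c_1,\dots,c_D$ with $\sum_l|\langle c_j,c_l\rangle|^p\le2$ for all $j$. For bounded $d$, take $D=1$. Otherwise draw $2D$ independent uniform unit vectors. Since $\mathbb E|\langle c_j,c_l\rangle|^p=O(d^{-p/2})$ for $l\ne j$, we can choose $D$ so that $\mathbb E\sum_{l\ne j}|\langle c_j,c_l\rangle|^p\le1/2$. By Markov's inequality, in some outcome at least $D$ of these sums are at most $1$. Keep $D$ such vectors.

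Let $h=4\epsilon$ and $N=\lfloor h^{1-p}/10\rfloor$, which is positive for small $\epsilon$. The stream begins with $e_1,\dots,e_d$, and phase $k$ contains $N$ copies of each $2^kc_j$. All labels are zero. On $A_k$, the algorithm must output $0$ with probability at least $2/3$.

Now change the label of one row $2^kc_j$ in phase $k$ to $1$. Then $f(0)=1$, whereas
$$f(h2^{-k}c_j)\le(1-h)^p+(4N+1)h^p\le1-2\epsilon.$$
So the algorithm outputs $0$ with probability at most $1/3$. The two executions agree unless this row is queried. Thus, with all labels zero, every row of phase $k$ is queried with probability at least $1/3$. This gives $ND/3=\Omega(m_p)$ expected queries. ∎

## 6 Conclusion

For every fixed $p\ge1$ and constant success probability, active $\ell_p$ regression needs $\Theta(m_p)$ labels offline and, in the range of Theorem 5.1, $\Theta(m_pL)$ labels online. We leave open the optimal dependence on $\delta$, and whether the bound for $p=1$ can be attained in polynomial time and $O(md)$ space.

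## Appendix A: Proof of Lemma 2.3

(a) For $t\ne0$, the left side equals $(p-1)t^2\int_0^1|z+\theta t|^{p-2}d\theta$. For $p<2$, use $|z+\theta t|\le|z|+|t|$. For $p\ge2$, use that $|z+\theta t|\ge|t|/4$ on at least half of $[0,1]$.

(b) Assume $t\ne0$. If $|t|\le|z|$, then $\gamma(z,t)\ge t^2|z|^{p-2}/2$. Otherwise $\gamma(z,t)\ge|t|^p/2$. Apply Young's inequality with exponent $2$ or $p$, respectively.

(c) Let $r=Ax^*-b$ and $y=A(x-x^*)$. We have $\nabla f(x^*)=0$, and $\gamma(z,\theta t)\ge\theta^{\bar p}\gamma(z,t)$ for $\theta\in[0,1]$. So (a) gives
$$\mathrm{ex}(x)=p\int_0^1\sum_i\big(\psi(r_i+\theta y_i)-\psi(r_i)\big)y_i\,d\theta\ge c\sum_i\gamma(r_i,y_i).$$
This is the claim for $p\ge2$. For $p<2$, Hölder's inequality gives
$$\|y\|_p^p\le\Big(\sum_i\gamma(r_i,y_i)\Big)^{p/2}\Big(\sum_i(|r_i|+|y_i|)^p\Big)^{1-p/2},$$
and the last sum is at most $3^pf(x)$. ∎

## Appendix B: Proof of Theorem 3.5

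The accuracy guarantees in Sections 4.2–4.4 use only Definition 2.2. It therefore suffices to construct a random anchor with
$$\mathbb Eu_i\le1,\qquad\mathbb E|\operatorname{supp}u|=O(d),\qquad\mathbb E\sum_iw_i=O(d^{\bar p/2}).$$

We use the Lewis weights [Lew78, CP15]. These are numbers $\ell_i\in(0,1]$ with $\sum_i\ell_i=d$ such that, for $\bar a_i=\ell_i^{-1/p}a_i$ and $G=\sum_i\ell_i\bar a_i\bar a_i^\top$, we have $\bar a_i^\top G^{-1}\bar a_i=1$.

*Case $p>1$.* By [BSS12], for any $g_1,\dots,g_n\in\mathbb R^k$ there is $y\ge0$ with at most $4k$ nonzero entries such that
$$\sum_ig_ig_i^\top\preceq\sum_iy_ig_ig_i^\top\preceq9\sum_ig_ig_i^\top.$$
Write $G_y=\sum_iy_i\ell_i\bar a_i\bar a_i^\top$. Let $U$ be the compact set of $y\ge0$ with at most $4(d+1)$ nonzero entries and $G\preceq G_y\preceq9G$.

For any probability vector $c$, apply the theorem to $g_i=(\sqrt{\ell_i}\,\bar a_i,\sqrt{c_i})\in\mathbb R^{d+1}$. This yields $y\in U$ with $\langle c,y\rangle\le9$. By the minimax theorem, there is a distribution on $U$ with $\mathbb Ey_i\le9$ for all $i$. Draw $y$ from it and set
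$$u=y/9,\qquad w=9(9d)^{\bar p/2-1}\ell.$$

For $p<2$ we have $v_i=9^{-1/p}\bar a_i$ and $M=9^{-2/p}G_y$. Both anchor conditions follow from $\bar a_i\bar a_i^\top\preceq G\preceq G_y$. For $p\ge2$ we have $\sum_jy_j\ell_j=\operatorname{tr}(G^{-1}G_y)\le9d$. Hölder's inequality then gives
$$|\bar a_i^\top x|^p\le(x^\top G_yx)^{p/2}\le9(9d)^{p/2-1}\|Ax\|_u^p,$$
which is (2).

*Case $p=1$.* We use a form of leveraged volume sampling [DWH18]. Put each $j$ in a set $J$ independently with probability $\ell_j$, and let $M_J=\sum_{j\in J}\bar a_j\bar a_j^\top$. For any matrix $B$, the determinant $\det(B+M_J)$ is affine in each indicator $\mathbb 1[j\in J]$. Its expectation is therefore $\det(B+G)$.

Reweight the law of $J$ by $\det M_J/\det G$. This gives a probability distribution under which $M_J$ is invertible. The same multilinearity gives
$$\Pr\{i\in J\}=\ell_i(2-\ell_i)\le2\ell_i,\qquad\mathbb E\big[1+\bar a_i^\top M_J^{-1}\bar a_i\big]\le\frac{\det(G+\bar a_i\bar a_i^\top)}{\det G}=2.$$
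Set $u_j=\mathbb 1[j\in J]/(2\ell_j)$, so that $M=M_J/4$, and set $w_i=(a_i^\top M^{-1}a_i)^{1/2}$. Then $(u,w)$ is an anchor with $\mathbb Eu_i\le1$, $\mathbb E|J|\le2d$ and $\mathbb Ew_i\le2\ell_i$. ∎
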